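# Beyond polymatroids: a dichotomy and tight approximation thresholds for congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harks, Oosterwijk and Vredeveld gave a logarithmic approximation for the social optimum of polymatroid congestion games with non-decreasing costs. We prove two limits on extending their result.

First, fix a finite family of strategy spaces, of which the players use arbitrary copies. A logarithmic approximation exists if the minimal strategies are polymatroid bases up to translation and one common scaling factor. For every other family, no finite ratio is achievable in polynomial time unless P = NP.

Second, we consider symmetric games in which $n$ players choose perfect matchings of one bipartite graph. The covering oracle of Harks et al. is still polynomial here. Nevertheless, for every fixed $n\ge2$ the best ratio is exactly $n$ unless NP $\subseteq$ BPP, whereas matroid games admit the harmonic number $H_n$. For non-decreasing delays the threshold is exactly $\lfloor (n+1)^2/4\rfloor/n$. If edges may have capacities, we also determine the threshold for every class of cost functions that is closed under shifts or consists of concave functions.

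*Keywords:* Congestion game, Hardness of approximation, Polymatroid, Bipartite matching

## 1. Introduction

In a congestion game, every player selects a set or multiset of resources, and each resource incurs a cost that depends on its total load. A social optimum is a strategy profile of least total cost. For general strategy spaces and non-decreasing costs, it cannot be approximated within any finite factor unless P = NP [12].

Harks, Oosterwijk and Vredeveld [9] found a large class that escapes this hardness. If every strategy space is the base set of an integral polymatroid, a greedy algorithm achieves the ratio $H_{\mathrm{rk}}$, where rk is the sum of the ranks. Their algorithm accesses the strategy spaces through a *covering oracle*, which decides whether some profile has loads at least as large as given targets. They also show that a logarithmic ratio is necessary for polymatroids.

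This paper asks whether the class can be enlarged. One might admit strategy spaces that are only slightly more general. Alternatively, one might admit any games with a polynomial covering oracle, such as symmetric games on the common bases of two partition matroids. We determine what can be achieved in the first direction for finite families, and in the second for bipartite perfect matchings.

### 1.1. Our Results

As a benchmark, we observe that a theorem of Wolsey [18] gives the ratio $H_\Delta$ for polymatroid games, where $\Delta$ is the largest possible load (Proposition 1). For matroid games with $n$ players this is at most $H_n$.

Our first result classifies all finite families of strategy spaces (Theorem 1). The logarithmic guarantee survives adding dominated strategies, translating a strategy space, and scaling all strategy spaces by one common factor. For every family that does not arise from polymatroids in this way, it is NP-hard to decide whether the optimum is zero, even with convex costs.

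Our second result concerns symmetric bipartite perfect matching games (Theorem 2). Here a simple algorithm replaces every cost function by its convex envelope and solves a flow problem. For each class below and every fixed $n\ge 2$, no polynomial time algorithm has a better guarantee unless NP $\subseteq$ BPP.

| Cost functions | Best possible ratio |
|---|---|
| all non-decreasing $c$ | $n$ |
| all $c$ with non-decreasing delay $c(y)/y$ | $\lfloor (n+1)^2/4\rfloor/n$ |
| one non-zero concave $c$, and capacities | $n\,c(1)/c(n)$ |
| a shift-closed class $\mathcal C$, and capacities | $\alpha_n(\mathcal C)$, defined in (1) |

Thus passing from one matroid to the intersection of two partition matroids raises the optimal ratio from at most $H_n$ to exactly $n$, even when all players have the same strategy space.

### 1.2. Literature review

*Computing a social optimum.* Meyers and Schulz [12] classified the complexity of the problem for general and network games. Paccagnan and Gairing [14] found the exact approximation threshold for arbitrary strategy spaces with convex costs. Del Pia, Ferris and Michini [5] solved symmetric totally unimodular games, which include our matching games, when costs are convex. For general non-decreasing delays they note NP-hardness. We know of no earlier approximation threshold for these games.

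*Maximality of polymatroids.* Ackermann, Röglin and Vöcking [1] showed that matroids are the maximal structure guaranteeing fast convergence of best responses. Their proof finds an exchange of one resource for two in every non-matroid antichain, and the 0/1 case of Theorem 1 is close to that argument. Harks, Klimm and Peis [8] proved a maximality result for polymatroids concerning the existence of equilibria. For multisets our boundary is different, since scaled polymatroids remain approximable. The reduction in Lemma 1 adapts the one for graph balancing [6].

*Fixed charges.* Linearizing fixed charges goes back to Balinski [2]. Fixed-charge flow is Label Cover hard [7, 3], but these bounds are expressed in the size of the network and do not determine the ratio for bounded loads.

We start from the PCP of Minzer and Zheng [13]. Random sparsification of hard instances is due to Trevisan [17]. From Lee and Manurangsi [11] we take the idea that it gives sharp constants when the soundness is close to the inverse alphabet size. The new ingredient is a construction with many layers in which flow cannot concentrate on a small part of the underlying instance. This is what makes the bound exact for every $n$.

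## 2. The Model

### 2.1. Congestion Models

There are $n$ players and a set $R$ of $m$ resources. Player $i$ picks a vector $\mathbf b^i$ from a finite non-empty set $\mathcal B_i\subseteq\mathbb N^R$, and the *load vector* is $\mathbf b=\sum_i\mathbf b^i$. All cost functions $c_r:\mathbb N\to\mathbb N$ are non-decreasing with $c_r(0)=0$. They are given by their values up to the largest possible load $\Delta$. The social cost is $C(\mathbf b)=\sum_r c_r(b_r)$.

We write $[k]=\{1,\dots,k\}$ and $y^+=\max\{y,0\}$, and $\chi_i$ is the $i$-th unit vector. A *capacity function* is a cost function $y\mapsto M(y-u)^+$ with $M,u\in\mathbb N$. This includes the zero function.

### 2.2. Strategy Spaces

For a normalized, monotone, submodular $f:2^R\to\mathbb N$, let $\mathbb P_f$ be the set of $\mathbf b\in\mathbb N^R$ with $b(U)\le f(U)$ for all $U\subseteq R$. The vectors of $\mathbb P_f$ with $b(R)=f(R)$ form the *polymatroid base set* $\mathbb B_f$. In a *polymatroid game*, $\mathcal B_i=\mathbb B_{f_i}$ for all $i$. Its load vectors form the set $\mathbb B_f$ with $f=\sum_i f_i$ [15, Chapters 44 and 46].

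**Property 1** ([10, Theorems 2.3 and 3.4]). *A finite non-empty set $A\subseteq\mathbb N^d$ is a polymatroid base set if and only if its vectors have equal coordinate sums and the following holds. For all $\mathbf x,\mathbf y\in A$ and $i$ with $x_i>y_i$, there is a $j$ with $x_j<y_j$ and $\mathbf x-\chi_i+\chi_j\in A$.*

A *template* is a finite non-empty set $B\subseteq\mathbb N^d$, and $\min B$ is its set of componentwise minimal vectors. Let $\Gamma$ be a finite family of templates, possibly of different dimensions. In a *$\Gamma$-game*, each strategy space arises from a template in $\Gamma$ by mapping its coordinates injectively to resources.

**Definition 1.** The family $\Gamma$ is *scaled polymatroidal* if there is an integer $g\ge1$ such that every $B\in\Gamma$ satisfies $\min B=\mathbf z+gA$ for some non-negative integer vector $\mathbf z$ and some polymatroid base set $A$. Both $\mathbf z$ and $A$ may depend on $B$, but $g$ may not.

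In a *symmetric matching game*, the resources are the edges of a bipartite graph that has a perfect matching, and every player picks a perfect matching. By Kőnig's edge-colouring theorem, the load vectors are exactly the vectors in $\mathbb N^R$ with total load $n$ at every vertex. Each can be split into $n$ perfect matchings in polynomial time. In particular, the covering oracle is a flow problem.

### 2.3. Computing Minimum Cost Strategy Profiles

**Problem 1.** *Social Optimum*

Input: A congestion model.

Objective: Find a strategy profile whose load vector minimizes $C$.

**Proposition 1.** *For polymatroid games given by value oracles, Problem 1 has an $H_\Delta$-approximation algorithm running in time polynomial in $n$, $m$ and $\Delta$.*

*Proof.* Give each pair $(r,j)\in R\times[\Delta]$ the weight $c_r(j)$. For a set $S$ of pairs, let $u^S_r$ be the largest $j$ with $(r,j)\in S$, or $0$ if there is none. Define
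$$F(S)=\max\{b(R):\mathbf b\in\mathbb P_f,\ \mathbf b\le\mathbf u^S\}=\min_{U\subseteq R}\big(f(U)+u^S(R\setminus U)\big).$$
A check for each resource gives
$$u^S(R\setminus U)+u^{S'}(R\setminus U')\ \ge\ u^{S\cup S'}(R\setminus(U\cup U'))+u^{S\cap S'}(R\setminus(U\cap U')).$$
Together with submodularity of $f$, this shows that $F$ is submodular. It is also monotone, normalized and integral, and its singleton values are at most $\Delta$.

For such a function, the greedy algorithm finds a set of full value whose weight is at most $H_\Delta$ times the minimum [18]. A set $S$ of full value yields a base $\mathbf b\le\mathbf u^S$ of cost at most the weight of $S$. Conversely, an optimal base yields a set of full value whose weight is the optimal cost. Evaluating $F$, finding $\mathbf b$ and splitting it among the players are standard polymatroid computations [15, Chapters 44–47]. □

## 3. A dichotomy for strategy spaces

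**Theorem 1.** *Let $\Gamma$ be a fixed finite family of templates.*

*(a) If $\Gamma$ is scaled polymatroidal, Problem 1 on $\Gamma$-games has a polynomial time $(\ln n+O(1))$-approximation algorithm.*

*(b) Otherwise it is NP-hard to decide whether a $\Gamma$-game has a profile of cost zero, even if all costs have the form $c_r(y)=(y-u_r)^+$. Hence no polynomial time algorithm has a finite ratio unless P = NP.*

The proof rests on three lemmata about small games that move load between two resources.

A *gadget* is a $\Gamma$-game in which some resources are *terminals* and all others have capacities. Unspecified capacities are too large to matter. A profile is *feasible* if it respects the capacities.

**Definition 2.** For $g\ge1$, a *$g$-switch* is a gadget with two terminals whose minimal pairs of terminal loads, over all feasible profiles, are $(o+g,o)$ and $(o,o+g)$ for some offset $o$.

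To *place* a switch between two resources, we identify them with the terminals of a fresh copy of the switch and raise their capacities, if any, by $o$. We state loads and capacities net of these offsets. For feasibility purposes, the switch then acts as a player who puts load $g$ on one of the two resources.

**Lemma 1.** *If $\Gamma$ admits a $g$-switch and a $g'$-switch with $g<g'$, it is NP-hard to decide whether a $\Gamma$-game with capacities has a feasible profile.*

*Proof.* Satisfiability is NP-hard when every literal occurs at most twice [16]. Given such a formula, create a resource of capacity $\max\{g',2g\}$ for each literal. For each clause with $t$ literals, create a resource of capacity $(t-1)g$. Place a $g'$-switch between the two literals of each variable, and a $g$-switch between each clause and each of its literals.

Call a literal false if it receives the load $g'$. A false literal cannot receive a further load $g$, because $g'+g>\max\{g',2g\}$. A true literal can receive the loads of all its occurrences. A clause respects its capacity exactly when at least one of its switches loads a literal. So feasibility is equivalent to satisfiability. The two switches have constant size, so the reduction is polynomial. □

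**Lemma 2.** *If some $B\in\Gamma$ has two minimal vectors, then $\Gamma$ admits a switch.*

*Proof.* Take $\mathbf x,\mathbf y\in\min B$ and $j$ with $x_j<y_j$. Let $\mu_0=\min\{z_j:\mathbf z\in B\}<y_j$. Impose the constraints $z_i\le y_i$ for $i\neq j$ one at a time. At the end, the minimum of $z_j$ is $y_j$, because $\mathbf y$ is minimal.

Let $i$ be the first coordinate whose constraint raises this minimum, and let $B'$ be the set of vectors satisfying the earlier constraints. Put
$$u=\min\{z_i:\mathbf z\in B',\ z_j=\mu_0\},\qquad \mu_1=\min\{z_j:\mathbf z\in B',\ z_i<u\}.$$
We have $y_i<u$ and $\mathbf y\in B'$, so $\mu_1$ exists. By the choice of $u$, we have $\mu_1>\mu_0$.

Take two players with template $B$ who share only the resource of coordinate $i$, and give that resource capacity $2u-1$. Restrict both players to $B'$ by capacities on their private resources. Let their two coordinates $j$ be the terminals.

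Both terminal loads are at least $\mu_0$. One player must have $z_i<u$, so one terminal load is at least $\mu_1$. The pairs $(\mu_0,\mu_1)$ and $(\mu_1,\mu_0)$ are attained. This gadget is a $(\mu_1-\mu_0)$-switch. □

**Lemma 3.** *If $\Gamma$ admits a $g$-switch for exactly one value of $g$, then $\Gamma$ is scaled polymatroidal.*

*Proof.* For a gadget $G$ with one terminal, let $\mu(G)$ be the least terminal load of a feasible profile.

**Claim 1.** *Let $G'$ arise from $G$ by lowering one capacity by $g$. If $G'$ has a feasible profile, then $\mu(G')-\mu(G)\in\{0,g\}$.*

We first derive the lemma from the claim. Fix $B\in\Gamma$ and put $z^0_j=\min\{z_j:\mathbf z\in B\}$.

*Congruence.* Let $\mathbf x\in\min B$ and fix $j$. Take one player with template $B$ and terminal $j$. Give every other coordinate $i$ the capacity $x_i+tg$, with $t$ so large that $\mu=z_j^0$.

Lower these capacities to $x_i$, one step of size $g$ at a time. The vector $\mathbf x$ stays feasible, and at the end $\mu=x_j$ by minimality. Claim 1 gives $x_j\equiv z^0_j\pmod g$. Hence $\min B=\mathbf z^0+gA$ for an antichain $A$ of non-negative integer vectors.

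*Exchange.* Let $\mathbf x,\mathbf y\in\min B$ with $x_i>y_i$, and put $J=\{j:y_j>x_j\}$. Build a gadget $G$ from one player with template $B$ and a new terminal, as follows.

- A coordinate $j\notin J$ has capacity $x_j$.
- A coordinate $j\in J$ has capacity $y_j$, and we place $(y_j-x_j)/g$ switches between it and the terminal.

If $t$ of the switches at $j\in J$ load the terminal, the player may put at most $x_j+tg$ on $j$. Playing $\mathbf x$ shows that $\mu(G)=0$.

Let $G'$ arise by lowering the capacity of $i$ to $x_i-g$, which is at least $y_i$. Then $\mathbf y$ extends to a feasible profile of $G'$. Minimality of $\mathbf x$ gives $\mu(G')>0$, so $\mu(G')=g$ by Claim 1. Thus some $\mathbf z\in\min B$ and $j\in J$ satisfy $\mathbf z\le\mathbf x-g\chi_i+g\chi_j$. In terms of $A$, we have shown:

> (E) If $\mathbf x,\mathbf y\in A$ and $x_i>y_i$, there are $j$ with $x_j<y_j$ and $\mathbf z\in A$ with $\mathbf z\le\mathbf x-\chi_i+\chi_j$.

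*Equal sums.* Fix $\mathbf y\in A$. Among the vectors of $A$ with least coordinate sum, let $\mathbf x$ be closest to $\mathbf y$ in $\ell_1$-distance. If $\mathbf x\ne\mathbf y$, then $x_i>y_i$ for some $i$, as $A$ is an antichain. Since $\mathbf x$ has least sum, the vector given by (E) equals $\mathbf x-\chi_i+\chi_j$. It has least sum and is closer to $\mathbf y$, a contradiction.

So all vectors of $A$ have the same sum, and (E) always holds with equality. By Property 1, $A$ is a polymatroid base set.

*Proof of Claim 1.* Take two disjoint copies of $G$. Place a $g$-switch between the two copies of the resource whose capacity is to be lowered. The switch turns either one of the copies into $G'$. The minimal pairs of terminal loads are therefore $(\mu(G'),\mu(G))$ and $(\mu(G),\mu(G'))$. If $\mu(G')>\mu(G)$, this gadget is a switch, so the difference is $g$. □

*Proof of Theorem 1.* (a) Costs are non-decreasing, so we may restrict the players to minimal strategies. The load vectors then have the form $\mathbf z+g\mathbf y$, where $\mathbf z$ is fixed and $\mathbf y$ is a load vector of a polymatroid game with $\Delta=O(n)$. Apply Proposition 1 to the costs $y\mapsto c_r(z_r+gy)-c_r(z_r)$. Adding back the non-negative constant $C(\mathbf z)$ preserves the guarantee.

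(b) A family in which every template has just one minimal vector is scaled polymatroidal. So $\Gamma$ admits a switch by Lemma 2, and switches of two different sizes by Lemma 3. Apply Lemma 1 and express each capacity $u_r$ by the cost $(y-u_r)^+$. □

**Remark 1.** The logarithm in (a) is needed as soon as one template has two minimal vectors. Indeed, a switch can play the role of an edge that must be assigned to one of its ends. This captures weighted vertex cover with hard capacities, which is Set Cover hard [4].

## 4. A tight threshold for symmetric matching games

The hardness in Theorem 1 comes from deciding feasibility. We now turn to games in which feasibility is easy.

Let $\mathcal C$ be a class of cost functions. A *$\mathcal C$-game* is a symmetric matching game in which each edge has a cost function from $\mathcal C$ or a capacity function. Define
$$\alpha_n(\mathcal C)=\sup\left(\{1\}\cup\left\{\frac{h\,c(a+1)}{c(a+h)}\ :\ c\in\mathcal C,\ a,h\in\mathbb N,\ a+h\le n,\ c(a)=0<c(a+h)\right\}\right).\tag{1}$$
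We call $\mathcal C$ *shift-closed* if it contains $y\mapsto c(a+y)-c(a)$ for all $c\in\mathcal C$ and $a\in\mathbb N$. Let $\mathcal D$ be the class of all $c$ whose delay $c(y)/y$ is non-decreasing for $y\ge1$.

**Theorem 2.** *Fix $n\ge2$ and a class $\mathcal C$.*

*(a) Unless NP $\subseteq$ BPP, Problem 1 on $n$-player $\mathcal C$-games has no polynomial time $\alpha$-approximation algorithm for any constant $\alpha$ with $1\le\alpha<\alpha_n(\mathcal C)$.*

*(b) There is a polynomial time $\alpha_n(\mathcal C)$-approximation algorithm if $\mathcal C$ is shift-closed, consists of concave functions, or equals $\mathcal D$.*

The class of all cost functions is shift-closed and has $\alpha_n=n$, attained by $c(y)=\min\{y,1\}$.

For $c\in\mathcal D$, the fraction in (1) is at most $h(a+1)/(a+h)\le(n-a)(a+1)/n$. Equality holds for $h=n-a$ and the function that equals $0$ for $y\le a$ and $y$ for $y>a$. Maximizing over $a$ gives $\alpha_n(\mathcal D)=\lfloor(n+1)^2/4\rfloor/n$. Both of these classes already contain the capacity functions.

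### 4.1. The algorithm

*Proof of Theorem 2(b).* Let $\check c$ be the largest convex function on $[0,n]$ that is at most $c$ at the integers. A minimum cost flow computation finds a load vector minimizing $\sum_r\check c_r(b_r)$. It therefore suffices to prove $c\le\alpha\check c$ on $\{0,\dots,n\}$, where $\alpha=\alpha_n(\mathcal C)$. This is clear for capacity functions, which are convex.

Suppose $\mathcal C$ is shift-closed. For an integer $a$ with $0\le a<n$, let $a+h$ be the first integer after $a$ at which $c=\check c$. Then $\check c$ is affine on $[a,a+h]$. Applying (1) to the shifted function gives
$$c(a+1)-c(a)\le\alpha\,\frac{c(a+h)-c(a)}{h}\le\alpha\,\frac{\check c(a+h)-\check c(a)}{h}=\alpha\big(\check c(a+1)-\check c(a)\big).$$
The first inequality is trivial if $c(a+h)=c(a)$. Summing over $a$ proves $c\le\alpha\check c$.

If $c$ is concave, then $c(y)\le y\,c(1)\le\alpha\, y\,c(n)/n=\alpha\check c(y)$.

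Finally, let $c\in\mathcal D$ and $y\in[n]$. Consider the affine function
$$x\mapsto\frac{c(y)}{y}\cdot\frac{n(x-y+1)}{n-y+1}.$$
It is non-positive for $x\le y-1$. For integers $x$ with $y\le x\le n$, it is at most $x\,c(y)/y\le c(x)$. So it lies below $\check c$. Evaluating it at $y$ gives $c(y)\le\frac{y(n-y+1)}{n}\check c(y)\le\alpha\check c(y)$. □

### 4.2. A layered network

A Label Cover instance consists of a bipartite graph with edge set $E$ and, for every edge, a set of allowed pairs of labels from $[q]$. Its *value* is the largest fraction of edges satisfied by a labelling of the vertices.

**Theorem 3** (Minzer and Zheng [13, Theorem 1.3]). *For all $\gamma,\eta>0$ there are arbitrarily large constants $q$ for which it is NP-hard to distinguish instances of value at least $1-\eta$ (yes-instances) from instances of value at most $q^{\gamma-1}$ (no-instances).*

We first put the instance into a regular form.

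**Lemma 4.** *In polynomial time one can construct finite sets $V$ and $\Omega$, permutations $\nu_\omega$ of $V$ for $\omega\in\Omega$, and relations $\Pi_{v,\omega}\subseteq[q]^2$ with the following property. For $\sigma,\sigma':V\to[q]$, let*
$$\operatorname{val}(\sigma,\sigma')=\Pr_{v,\omega}\big[(\sigma(v),\sigma'(\nu_\omega v))\in\Pi_{v,\omega}\big],$$
*with $v$ and $\omega$ uniform and independent. For a yes-instance, some $\sigma$ has $\operatorname{val}(\sigma,\sigma)\ge1-\eta$. For a no-instance, all $\sigma,\sigma'$ have $\operatorname{val}(\sigma,\sigma')\le\delta:=4q^{\gamma-1}$.*

*Proof.* Let $V$ consist of the pairs $(u,e)$ with $u$ an end of $e\in E$. Order the pairs at each vertex cyclically, and let $\rho$ advance every pair by one step. Let $\iota$ exchange the two pairs of every edge. Put $\Omega=[|E|]^2$ and $\nu_{(i,j)}=\rho^j\iota\rho^i$. Let $\Pi_{v,(i,j)}$ be the constraint of the edge of $v^*=\rho^iv$, with the label of the vertex of $v^*$ written first.

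The pair $v^*$ is uniform and independent of $(i,j)$. For a yes-instance, it thus suffices to give every pair the label of its vertex in an optimal labelling.

For a no-instance, condition on $v^*=(u,e)$, where $e=uu'$. Then $v$ and $\nu_\omega v$ are independent pairs at $u$ and $u'$. They take each possible value with probability at most $2/\deg u$ and $2/\deg u'$, respectively. So $\operatorname{val}(\sigma,\sigma')$ is at most four times the corresponding probability for uniform pairs at $u$ and $u'$. Given the side containing $u$, that probability is the expected value of a random labelling, drawn from $\sigma$ on this side and from $\sigma'$ on the other. It is at most $q^{\gamma-1}$. □

**Parameters.** Fix $h\in[n]$ and an integer $k\ge10$. Put
$$\varepsilon=1/k,\qquad D=100k^4+n,\qquad L=nD^{k-1}.$$
Apply Theorem 3 with $\gamma=\varepsilon$, $\eta=\varepsilon^2$ and $q$ so large that
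$$q^\varepsilon\ge4kDL^2\,2^D.\tag{2}$$
Let $K$ be a multiple of $nk$ with $kq\ln(K+1)\le K$. All these numbers are constants.

We build a network with $k$ layers. For a yes-instance, routes through it will be able to share nodes in groups of $h$. For a no-instance, they will hardly share nodes at all. The danger is that the routes crowd into a small part of $V$, where the bound of Lemma 4 says little. The types defined next prevent this.

**Positions and types.** A *position* is a tuple
$$x=(v,\omega^1,\dots,\omega^{k-1},j)\in V\times(\Omega^D)^{k-1}\times[K].$$
Let $s$ be the number of positions, which is polynomial in the input size. For $i\in[k]$, the *$i$-type* of $x$ is $(v,\omega^i,\dots,\omega^{k-1})$. In particular, its $k$-type is $(v)$. Each $i$-type is shared by $K_i=K|\Omega|^{D(i-1)}$ positions.

For $i<k$, an $i$-type $\tau=(v,\omega^i,\dots,\omega^{k-1})$ and $t\in[D]$, define the $(i+1)$-type
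$$\tau[t]=(\nu_{\omega^i_t}v,\ \omega^{i+1},\dots,\omega^{k-1}).$$
Since each $\nu_\omega$ is a permutation,
$$\text{every $(i+1)$-type equals $\tau[t]$ for exactly } D|\Omega|^D=DK_{i+1}/K_i \text{ pairs }(\tau,t).\tag{3}$$

**Nodes and slots.** Layer $i$ has a *node* $(i,x,\ell)$ for every position $x$ and label $\ell\in[q]$. The type of this node is the $i$-type $\tau$ of $x$.

If $i<k$, the node has $D$ *slots*. Slot $t$ draws a *target* $x'$ uniformly from the positions of $(i+1)$-type $\tau[t]$. It *leads to* all nodes $(i+1,x',\ell')$ with $(\ell,\ell')\in\Pi_{v,\omega^i_t}$. All slots of all nodes draw their targets independently.

**Routings.** A *route* starts at a node of layer 1 and ends at a node of layer $k$. In each step it takes a slot of its current node and moves to a node to which that slot leads. A *routing* is a set of
$$P=(1-2\varepsilon)hs$$
routes such that no two share a slot and at most $n$ start at any one position. By the choice of $K$, the number $P$ is a multiple of $n$.

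**Lemma 5.** *For a yes-instance, with probability at least $0.9$ there is a routing that uses at most $ks$ nodes, each at most $h$ times.*

*Proof.* Take $\sigma$ from Lemma 4 and keep only the $ks$ nodes $(i,x,\sigma(v))$, where $v$ is the first entry of $x$. In every layer $i<k$ they have $Ds$ slots. All but at most $\eta Ds$ of these lead to the kept node at their target.

By (3), the number $Z$ of these slots with a given target is binomial with parameters $DK_{i+1}$ and $1/K_{i+1}$. Its mean is $D$ and its variance is at most $D$, so $\mathbb E(Z-D)^+\le\sqrt D$. By Markov's inequality, with probability at least $0.9$ the total excess over all layers and targets is at most $10ks\sqrt D\le\varepsilon Ds$.

For the analysis only, redirect the excess slots so that every position in layers $2,\dots,k$ is the target of exactly $D$ slots. Call a slot *faulty* if it was redirected or does not lead to the kept node at its target. There are at most $\varepsilon Ds+k\eta Ds=2\varepsilon Ds$ faulty slots.

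The slots now form a $D$-regular bipartite multigraph between any two consecutive layers. They can therefore be partitioned into $Ds$ paths from layer 1 to layer $k$, with $D$ paths through each kept node. At least $(1-2\varepsilon)Ds$ of these paths have no faulty slot, and are thus routes.

Send $h/D\le1$ units along each such route. This flow has value at least $P$. It puts at most one unit on each slot and at most $h\le n$ units on each kept node. By integrality of flows, there is an integral flow of value $P$ on the kept nodes with the same bounds. Its path decomposition is the required routing. □

**Lemma 6.** *For a no-instance, with probability at least $0.9$ every routing uses at least $(1-9\varepsilon)khs$ nodes.*

*Proof.* Call a set $W$ of nodes *spread* if, in every layer $i$, it has at most $LK_i$ nodes of each type. Let $e(W)$ be the number of slots of nodes in $W$ that lead to a node of $W$.

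**Claim 2.** *With probability at least $0.9$, every spread set $W$ satisfies $e(W)\le(1+4\varepsilon)|W|+2s$.*

We first show that the claim implies the lemma. In any routing, at most $nD^{i-1}K_i$ routes visit any given type in layer $i$. For $i=1$ this is the bound on starting positions. For larger $i$ it follows by induction from (3). Hence the set $W$ of used nodes is spread.

The routes have distinct slots, so $e(W)\ge(k-1)P$. Claim 2 gives
$$|W|\ge\frac{(k-1)P-2s}{1+4\varepsilon}\ge\frac{(1-\varepsilon)(1-2\varepsilon)-2\varepsilon}{1+4\varepsilon}\,khs\ge(1-9\varepsilon)khs.$$

*Proof of Claim 2.* The *histogram* $w$ of $W$ records, for each layer $i$, type $\tau$ and label $\ell$, the fraction $w_i(\tau,\ell)$ of positions $x$ of type $\tau$ with $(i,x,\ell)\in W$. The set $W$ is spread exactly when $\sum_\ell w_i(\tau,\ell)\le L$ for all $i$ and $\tau$. Since $K_i\ge K$, the number of histograms is at most
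$$\prod_{i=1}^k(K_i+1)^{qs/K_i}\le e^s.$$

Fix the histogram $w$ of a spread set. For $i<k$ and a possibly empty tuple $\pi=(\omega^{i+1},\dots,\omega^{k-1})$, put
$$p_{i,\pi}(v,\ell,\omega)=\sum_{\ell':(\ell,\ell')\in\Pi_{v,\omega}}w_{i+1}\big((\nu_\omega v,\pi),\ell'\big),\qquad \bar p_{i,\pi}(v,\ell)=\mathbb E_\omega\, p_{i,\pi}(v,\ell,\omega).$$
Let $W$ be any fixed set with histogram $w$. Slot $t$ of a node with type $(v,\omega^i,\pi)$ and label $\ell$ leads into $W$ with probability at most $p_{i,\pi}(v,\ell,\omega^i_t)$.

*Exceptional nodes.* Fix $i$ and $\pi$. Let $\sigma(v)$ be a label maximizing $\bar p_{i,\pi}(v,\cdot)$. Choose $\sigma'(v)$ at random so that it equals each $\ell'$ with probability at least $w_{i+1}((v,\pi),\ell')/L$. This is possible because these numbers sum to at most one. Lemma 4 gives
$$\mathbb E_v\max_\ell\bar p_{i,\pi}(v,\ell)\le L\cdot\mathbb E_{\sigma'}\operatorname{val}(\sigma,\sigma')\le L\delta.\tag{4}$$

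Put $\theta=q^{1-2\varepsilon}$. Call a type $(v,\omega^i,\pi)$ with $i<k$, and all its nodes, *exceptional* if $\max_\ell\bar p_{i,\pi}(v,\ell)>1/\theta$. This condition depends on $w$, but neither on $\omega^i$ nor on the random targets.

By (4), at most a fraction $L\delta\theta$ of the $s/K_i$ types in layer $i$ is exceptional. So $W$ has at most $L^2\delta\theta s$ exceptional nodes per layer. By (2), their total number of slots is at most
$$kDL^2\delta\theta s=4kDL^2q^{-\varepsilon}s\le s.$$
Let $e'(W)$ be defined like $e(W)$, but without counting slots of exceptional nodes. Then $e(W)\le e'(W)+s$.

*The remaining nodes.* Give a non-exceptional node $\xi$ of layer $i<k$, type $(v,\omega^i,\pi)$ and label $\ell$ the weight
$$\lambda(\xi)=\prod_{t=1}^D\big(1+\theta\,p_{i,\pi}(v,\ell,\omega^i_t)\big).$$
Give all other nodes weight 1. As the targets are independent, $\mathbb E\,\theta^{e'(W)}\le\prod_{\xi\in W}\lambda(\xi)$.

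Now average $\lambda(\xi)$ over $\omega^i\in\Omega^D$, keeping all other data of the node fixed. For a non-exceptional node of layer $i<k$, the result is $(1+\theta\bar p_{i,\pi}(v,\ell))^D\le2^D$. There are $kqs$ nodes, so (2) gives
$$\sum_\xi\lambda(\xi)\le kqs\,2^D\le q^{1+\varepsilon}s.$$
With $z=q^{-1-\varepsilon}$, it follows that
$$\sum_{W\text{ with histogram }w}z^{|W|}\,\mathbb E\,\theta^{e'(W)}\le\prod_\xi\big(1+z\lambda(\xi)\big)\le e^s.$$

Sum this over all histograms of spread sets, defining $e'(W)$ through the histogram of $W$. The random variable $\sum_{W\text{ spread}}z^{|W|}\theta^{e'(W)}$ has expectation at most $e^{2s}$. With probability at least $1-e^{-s}\ge0.9$, each of its terms is therefore at most $e^{3s}$. Taking logarithms yields
$$e'(W)\le\frac{1+\varepsilon}{1-2\varepsilon}|W|+\frac{3s}{\ln\theta}\le(1+4\varepsilon)|W|+s.$$
The last step uses $\varepsilon\le1/10$ and $\theta\ge q^\varepsilon\ge e^3$. Together with $e(W)\le e'(W)+s$, this proves the claim. □

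### 4.3. From routings to matchings

*Proof of Theorem 2(a).* Choose $c\in\mathcal C$, $a$ and $h$ as in (1), and $k=1/\varepsilon\ge10$, such that
$$\alpha<(1-9\varepsilon)\,\frac{h\,c(a+1)}{c(a+h)}.\tag{5}$$

*The digraph.* Draw the layered network and turn it into a digraph. It has $P/n$ sources, $P/n$ sinks, an entry vertex for every position, and a vertex for every slot. Every node $\xi$ becomes a directed triangle $\xi^-\to\xi^+\to\xi^0\to\xi^-$, and we call $\xi^-\to\xi^+$ its *main arc*. The other arcs go

- from every source to every entry vertex;
- from the entry vertex of $x$ to $\xi^-$, for every node $\xi=(1,x,\ell)$;
- from $\xi^+$ to each slot of $\xi$;
- from each slot to $\xi^-$, for every node $\xi$ to which the slot leads;
- from $\xi^+$ to every sink, for every node $\xi$ of layer $k$.

*The game.* The bipartite graph has a left copy of every vertex except the sinks, and a right copy of every vertex except the sources. Each arc gives an edge from the left copy of its tail to the right copy of its head. An *idle edge* joins the two copies of each vertex that has two.

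The load vectors of the $n$-player game correspond exactly to the integral flows in which every source emits $n$, every sink absorbs $n$, and every other vertex has throughput at most $n$. An idle edge carries $n$ minus the throughput of its vertex.

Put $M=khs\,c(a+1)$. Main arcs have cost function $c$. Arcs entering a slot have cost $M(y-1)^+$. The idle edge of each $\xi^0$ has cost $M(y-(n-a))^+$. All other edges are free.

*Yes-instances.* Take the routing of Lemma 5 and assign $n$ of its routes to each source and to each sink. Add $a$ units of flow around every triangle. All throughputs are at most $n$, because $a+h\le n$, and no capacity function incurs a cost. Unused nodes cost $c(a)=0$. Hence the optimum is at most
$$ks\,c(a+h).$$

*No-instances.* Suppose the conclusion of Lemma 6 holds, and consider a flow of cost less than $M$. It sends at most one unit through each slot and at least $a$ units through each $\xi^0$.

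From every triangle, remove as much circulation as passes through $\xi^0$. The remaining flow is acyclic and decomposes into a routing. The main arc of every node used by this routing originally carried at least $a+1$ units. Thus every load vector, including those of cost at least $M$, has cost at least
$$(1-9\varepsilon)khs\,c(a+1).$$

*The decision.* If the bipartite graph has no perfect matching, answer no. Otherwise run the $\alpha$-approximation algorithm, and answer yes exactly when its solution costs at most $\alpha ks\,c(a+h)$. By (5), the answer is correct with probability at least $0.9$ in both cases. Theorem 3 now gives NP $\subseteq$ BPP. □

**Remark 2.** The algorithm of Section 4.1 only needs an exact method for convex costs. Such a method exists for all symmetric totally unimodular games [5, Theorem 2], so the same thresholds hold for that larger class.

**Remark 3.** The construction also settles directed fixed-charge flow with integral demand and integral capacities at most a constant $U\ge2$. Take $n=h=U$, delete the vertices $\xi^0$, and use one source and one sink with demand $P$. Give the arcs entering slots capacity 1 and all other arcs capacity $U$. Charge 1 for each main arc that is used. By Lemmata 5 and 6, no constant ratio below $U$ is achievable unless NP $\subseteq$ BPP. Linearizing the charges [2] achieves $U$.

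**Remark 4.** Theorem 2 concerns guarantees in terms of the number of players, and does not address ratios that grow with the graph. We leave open whether its reduction can be derandomized, and what the threshold is for classes not covered by part (b).
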